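# A Short Proof of the Weight Recovery Bound for Σ-GIRL

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Σ-GIRL, the batch Inverse Reinforcement Learning algorithm of Ramponi et al. (2020a). It estimates $q$ reward weights on the simplex from a noisy $d\times q$ Jacobian computed with $n$ trajectories. Suppose that the Jacobian estimate is unbiased with covariance $\Sigma/n$, and that the algorithm is run with this positive definite $\Sigma$. Suppose also that the true Jacobian annihilates the expert's weights, has rank $q-1$, and has smallest positive singular value $s$. The known guarantee bounds the expected Euclidean error by $\sqrt{16dq\|\Sigma\|_2/(s^2n)}$. We derive it from one linear identity and two variance computations. The argument bounds the mean squared error, replaces 16 with 8, and needs no rank assumption on the recovered Jacobian.

## 1 Introduction

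Inverse Reinforcement Learning (IRL) seeks a reward function that explains the behavior of an expert. When the reward is linear in a set of features, the policy gradient is the Jacobian of the feature expectations applied to the reward weights. The weights of an optimal expert therefore lie in the null space of this Jacobian. Gradient IRL (GIRL; Pirotta and Restelli, 2016) looks for them by minimizing an estimated gradient. Σ-GIRL (Ramponi et al., 2020a) also takes into account the covariance of the estimate.

The main guarantee for Σ-GIRL is Theorem 4.2 of Ramponi et al. (2020a), a finite-sample bound on the error of the recovered weights. Its proof converts the error into an angle, identifies this with a principal angle between subspaces, and controls the latter with a perturbation lemma.

In this paper, we prove the theorem without angles or subspace perturbation. We observe that the error is the image of the true gradient at the recovered weights under a *deterministic* matrix. It then remains to bound two second moments. The proof is self-contained and works directly with weights on the simplex. This matters because the first step of the original proof, which is exact for Euclidean unit vectors, does not hold for general simplex vectors (Remark 3.1).

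Section 2 fixes the setting, Section 3 states and discusses the result, and Section 4 compares it with earlier work. The proofs are in Appendix A, where Appendix A.1 alone establishes the theorem.

## 2 Preliminaries

**Notation.** For a matrix $X$, we write $\|X\|_2$ and $\|X\|_F$ for its spectral and Frobenius norms, $s_k(X)$ for its $k$-th largest singular value, $X^+$ for its Moore–Penrose pseudoinverse, and $\operatorname{vec}(X)$ for the stack of its columns. For positive definite $B$, we set $\|x\|_B^2=x^TBx$. The all-ones vector is $\mathbf 1_q$. For $q\ge2$, the simplex is $\Delta=\{\omega\in\mathbb R^q_+:\mathbf 1_q^T\omega=1\}$. Every $\omega\in\Delta$ satisfies $\|\omega\|_2\le1$.

**Gradient IRL.** The expert plays a policy with parameters $\theta\in\mathbb R^d$ and feature expectations $\psi(\theta)\in\mathbb R^q$. We abbreviate the Jacobian as $G=\nabla_\theta\psi(\theta)\in\mathbb R^{d\times q}$. The expert's weights $\omega^E\in\Delta$ satisfy the stationarity condition
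$$G\omega^E=0. \tag{1}$$
The learner observes an estimate $\widehat G$ of $G$, computed from $n$ trajectories.

**Σ-GIRL.** Given a positive definite $\Sigma\in\mathbb R^{dq\times dq}$, the algorithm returns a measurable choice of
$$\widehat\omega\in\operatorname*{arg\,min}_{\omega\in\Delta}\ell(\omega),\qquad \ell(\omega)=\min_{\substack{M\in\mathbb R^{d\times q}\\ M\omega=0}}\big\|\operatorname{vec}(\widehat G-M)\big\|_{\Sigma^{-1}}^2. \tag{2}$$
We denote the inner minimizer by $M(\omega)$, so that $M(\widehat\omega)$ is the recovered Jacobian.

## 3 Theoretical Analysis of Σ-GIRL

### 3.1 Error of the Recovered Weights

**Theorem 3.1.** *Let $\mathbb E[\widehat G]=G$ and $\operatorname{Cov}[\operatorname{vec}(\widehat G)]=\Sigma/n$, with $\Sigma$ positive definite. Let $\omega^E\in\Delta$ satisfy (1), and let $\widehat\omega$ be given by (2). If $G$ has rank $q-1$ and $s=s_{q-1}(G)$, then*
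$$\Big(\mathbb E\big[\|\widehat\omega-\omega^E\|_2\big]\Big)^2\le\mathbb E\big[\|\widehat\omega-\omega^E\|_2^2\big]\le\frac{8dq\|\Sigma\|_2}{s^2n}.$$

**Bound Discussion.** The statement contains Theorem 4.2 of Ramponi et al. (2020a). That theorem bounds the leftmost quantity with 16 in place of 8, and additionally assumes that $M(\widehat\omega)$ has rank $q-1$. Both results use only the first two moments of $\widehat G$.

Our proof rests on the identity
$$\widehat\omega-\omega^E=A\widehat G\widehat\omega-A(\widehat G-G)\widehat\omega,\qquad A=(I_q-\omega^E\mathbf 1_q^T)\,G^+.$$
The first term is small because $\widehat\omega$ fits the data at least as well as $\omega^E$. The second is small because $A$ does not depend on the data and $\|\widehat\omega\|_2\le1$.

**Remark 3.1 (Normalization of the weights).** Let $\alpha$ be the angle between $\widehat\omega$ and $\omega^E$. The original proof starts, in its Equation (17), from
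$$\|\widehat\omega-\omega^E\|_2\le\sqrt{2(1-\cos\alpha)}.$$
This is an equality for Euclidean unit vectors, but on $\Delta$ it can fail by a factor of order $\sqrt q$. Indeed, the vectors $(1,0,\dots,0)$ and $\big(\tfrac12,\tfrac1{2(q-1)},\dots,\tfrac1{2(q-1)}\big)$ are at distance greater than $1/2$, while
$$\sqrt{2(1-\cos\alpha)}\le\tan\alpha=(q-1)^{-1/2}.$$
Theorem 3.1 shows that the published statement is nevertheless true on the simplex. Under the same assumptions, our argument also gives $\mathbb E[2(1-\cos\alpha)]\le 8dq\|\Sigma\|_2/(s^2n)$ (Appendix A.2). Hence the bound holds equally for the weights rescaled to unit Euclidean norm.

### 3.2 Closed Form of the Objective

The proof of Theorem 3.1 does not need an explicit formula for $\ell$. For completeness, we also derive the one given in Theorem 4.1 of Ramponi et al. (2020a), who follow Manton et al. (2003). With $\otimes$ denoting the Kronecker product, let $W_\omega=\omega\otimes I_d$ and $C_\omega=W_\omega^T\Sigma W_\omega$.

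**Proposition 3.1.** *If $\Sigma$ is positive definite and $\omega\in\Delta$, then*
$$\ell(\omega)=\|\widehat G\omega\|^2_{C_\omega^{-1}},\qquad \operatorname{vec}(M(\omega))=\operatorname{vec}(\widehat G)-\Sigma W_\omega C_\omega^{-1}\widehat G\omega.$$

**Remark 3.2 (Singular covariance).** The first formula also makes sense for singular $\Sigma$, provided that $C_\omega$ is invertible for every $\omega\in\Delta$. Theorem 3.1 remains valid in that case, with this formula as the definition of $\ell$ (Appendix A.2).

## 4 Related Works

The closest work is Ramponi et al. (2020a), to whom the algorithm and the form of the bound are due. Theirs is the only earlier proof of the bound that we know. It takes its first step from the analysis in Pirotta (2016) and invokes external results on principal angles. It then uses three lemmas, on normalized vectors, on the perturbation of a subspace, and on the distance between $M(\widehat\omega)$ and $G$. None of these is needed here. We retain two of its ideas: comparing the optimizer with a feasible point supplied by the truth, and evaluating a whitened second moment as a trace.

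Ramponi et al. (2020b) give finite-sample bounds for a related least-squares estimator, in which the observed agent is still learning. Likmeta et al. (2021) apply batch model-free IRL to real data.

Expressing the change in a normalized null vector through a generalized inverse is a classical device for stationary distributions of Markov chains (Schweitzer, 1968; Rising, 1991; Hunter, 2002). Lemma A.1 adapts it to a rectangular Jacobian. Exact pseudoinverse formulas for the error of a null vector estimated by the singular value decomposition appear in Li et al. (2026). Lemma A.2 uses the familiar count of residual degrees of freedom in generalized least squares. Our contribution is to combine these elementary tools into a proof of the Σ-GIRL bound.

## 5 Conclusions

The recovery guarantee of Σ-GIRL follows, with a smaller constant and one fewer assumption, from a linear identity for the error. Like the original theorem, our result concerns the algorithm run with the true covariance. The only property of $\widehat\omega\in\Delta$ that we use is $\ell(\widehat\omega)\le\ell(\omega^E)$, so the bound holds for any solver that achieves this inequality.

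## References

Hunter, J. J. (2002). Stationary distributions and mean first passage times of perturbed Markov chains. *Research Letters in the Information and Mathematical Sciences*, 3:85–98.

Li, X., Cohen, J., and Puzis, R. (2026). Compact and infinite-order error analysis for null-space SVD estimation. arXiv:2608.30374.

Likmeta, A., Metelli, A. M., Ramponi, G., Tirinzoni, A., Giuliani, M., and Restelli, M. (2021). Dealing with multiple experts and non-stationarity in inverse reinforcement learning: an application to real-life problems. *Machine Learning*, 110.

Manton, J. H., Mahony, R., and Hua, Y. (2003). The geometry of weighted low-rank approximations. *IEEE Transactions on Signal Processing*, 51(2).

Pirotta, M. (2016). PhD thesis, Politecnico di Milano. Theorem 13.2, as cited by Ramponi et al. (2020a).

Pirotta, M. and Restelli, M. (2016). Inverse reinforcement learning through policy gradient minimization. In *AAAI*.

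Ramponi, G., Likmeta, A., Metelli, A. M., Tirinzoni, A., and Restelli, M. (2020a). Truly batch model-free inverse reinforcement learning about multiple intentions. In *AISTATS*, PMLR 108:2359–2369.

Ramponi, G., Drappo, G., and Restelli, M. (2020b). Inverse reinforcement learning from a gradient-based learner. In *NeurIPS*. arXiv:2007.07812.

Rising, W. (1991). Applications of generalized inverses to Markov chains. *Advances in Applied Probability*, 23.

Schweitzer, P. J. (1968). Perturbation theory and finite Markov chains. *Journal of Applied Probability*, 5.

## A Proofs and Derivations

### A.1 Proof of Theorem 3.1

We work under the assumptions of Theorem 3.1 and write $N=\widehat G-G$ for the estimation noise.

**Lemma A.1.** *There is a deterministic matrix $A$ with $\|A\|_F^2\le 2(q-1)/s^2$ such that $AG\omega=\omega-\omega^E$ for every $\omega\in\Delta$.*

*Proof.* Let $P=I_q-\omega^E\mathbf 1_q^T$ and $A=PG^+$. The matrix $I_q-G^+G$ projects onto $\ker G=\operatorname{span}(\omega^E)$, and $P\omega^E=0$. Hence $P(I_q-G^+G)=0$, that is, $AG=P$. For $\omega\in\Delta$ we have $P\omega=\omega-\omega^E$. Finally,
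$$\|A\|_F^2\le\|P\|_F^2\,\|G^+\|_2^2=\frac{q-2+q\|\omega^E\|_2^2}{s^2}\le\frac{2(q-1)}{s^2}.\qquad\square$$

**Lemma A.2.** *The estimated gradient at $\widehat\omega$ satisfies $\mathbb E\big[\|\widehat G\widehat\omega\|_2^2\big]\le d\|\Sigma\|_2/n$.*

*Proof.* Since $M(\widehat\omega)\widehat\omega=0$, $\|\widehat\omega\|_2\le1$, and $\widehat\omega$ minimizes $\ell$,
$$\|\widehat G\widehat\omega\|_2^2\le\|\widehat G-M(\widehat\omega)\|_F^2\le\|\Sigma\|_2\,\ell(\widehat\omega)\le\|\Sigma\|_2\,\ell(\omega^E).$$
By definition, $\ell(\omega^E)$ is the squared distance from $\Sigma^{-1/2}\operatorname{vec}(\widehat G)$ to the subspace
$$V=\{\Sigma^{-1/2}\operatorname{vec}(M):M\omega^E=0\}.$$
This subspace has codimension $d$ and, by (1), contains $\Sigma^{-1/2}\operatorname{vec}(G)$. Thus $\ell(\omega^E)=\|\Pi\,\Sigma^{-1/2}\operatorname{vec}(N)\|_2^2$, where $\Pi$ is the deterministic orthogonal projector onto $V^\perp$. The vector $\Sigma^{-1/2}\operatorname{vec}(N)$ is centered with covariance $I_{dq}/n$, so $\mathbb E[\ell(\omega^E)]=\operatorname{tr}(\Pi)/n=d/n$. $\square$

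*Proof of Theorem 3.1.* The $j$-th column of $N$ is centered with covariance $\Sigma_{jj}/n$, where $\Sigma_{jj}\preceq\|\Sigma\|_2I_d$ is the $j$-th diagonal block of $\Sigma$. For the matrix $A$ of Lemma A.1, this gives
$$\mathbb E\big[\|AN\|_F^2\big]=\frac1n\sum_{j=1}^q\operatorname{tr}(A\Sigma_{jj}A^T)\le\frac{q\|\Sigma\|_2}{n}\|A\|_F^2. \tag{3}$$
Therefore
$$
\begin{aligned}
\mathbb E\big[\|\widehat\omega-\omega^E\|_2^2\big]
&=\mathbb E\big[\|A\widehat G\widehat\omega-AN\widehat\omega\|_2^2\big] &&\qquad(4)\\
&\le2\|A\|_F^2\,\mathbb E\big[\|\widehat G\widehat\omega\|_2^2\big]+2\,\mathbb E\big[\|AN\|_F^2\big] &&\qquad(5)\\
&\le\frac{4(q-1)(d+q)\|\Sigma\|_2}{s^2n} &&\qquad(6)\\
&\le\frac{8dq\|\Sigma\|_2}{s^2n}. &&\qquad(7)
\end{aligned}
$$
Line (4) is Lemma A.1 with $G=\widehat G-N$. Line (5) uses $\|x-y\|_2^2\le2\|x\|_2^2+2\|y\|_2^2$ and $\|\widehat\omega\|_2\le1$. Line (6) combines Lemma A.2, Equation (3), and the bound on $\|A\|_F^2$. Line (7) holds because $q-1=\operatorname{rank}(G)\le d$. The first inequality of the theorem is Jensen's. $\square$

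### A.2 Proofs of the Complementary Results

*Proof of the bound in Remark 3.1.* Let $u=\widehat\omega/\|\widehat\omega\|_2$ and $A'=\sqrt2\,G^+$. The matrix $G^+G$ is the orthogonal projector onto the complement of $\omega^E$. Moreover, $\cos\alpha\ge0$ because the weights are nonnegative. Hence
$$2(1-\cos\alpha)\le2\sin^2\alpha=\|A'Gu\|_2^2=\|A'\widehat Gu-A'Nu\|_2^2.$$
Since $G^+$ has rank $q-1$ and spectral norm $1/s$, we have $\|A'\|_F^2\le2(q-1)/s^2$. The proof of Lemma A.2 applies to $\|\widehat Gu\|_2^2$, because $M(\widehat\omega)u=0$ and $\|u\|_2=1$. Equations (3) and (5)–(7), with $A'$ and $u$ in place of $A$ and $\widehat\omega$, give the claim. $\square$

*Proof of Proposition 3.1.* Put $x=\Sigma^{-1/2}\operatorname{vec}(\widehat G)$, $y=\Sigma^{-1/2}\operatorname{vec}(M)$, and $K=\Sigma^{1/2}W_\omega$. Then $K^Tx=\widehat G\omega$, $K^Ty=M\omega$, and $K^TK=C_\omega$ is invertible. The inner problem in (2) minimizes $\|x-y\|_2^2$ over $y\in\ker K^T$. Its solution is the orthogonal projection $y=x-KC_\omega^{-1}K^Tx$, with value $x^TKC_\omega^{-1}K^Tx$. Substituting back gives both formulas. $\square$

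*Proof of Remark 3.2.* The invertibility of $\Sigma$ was used only in Lemma A.2, so it suffices to recover that lemma. For $\omega\in\Delta$, we have $\|C_\omega\|_2\le\|\Sigma\|_2\|\omega\|_2^2\le\|\Sigma\|_2$. Therefore
$$\|\widehat G\widehat\omega\|_2^2\le\|\Sigma\|_2\,\ell(\widehat\omega)\le\|\Sigma\|_2\,\ell(\omega^E).$$
The vector $\widehat G\omega^E\in\mathbb R^d$ is centered with covariance $C_{\omega^E}/n$, so again $\mathbb E[\ell(\omega^E)]=d/n$. $\square$
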